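\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\drn}{{\mathbin{!n}}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Explicit Games with Derangement Degree Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $n\ge4$ we give a closed formula, with two integer parameters, for an $n$-player $2$-action game with integer payoffs. Whenever the parameters pass stated thresholds, the game has a unique Nash equilibrium, and each probability in it has degree $\drn$ (the derangement number) and Galois group $A_\drn$ or $S_\drn$. Moreover, every nonzero rational polynomial that vanishes at one of these probabilities has at least $\drn+1$ terms. Payoffs of $O(n^3\log n)$ bits suffice, and some parameters of this size give the group $S_\drn$. With $O(\log n)$ additional players, the same probabilities occur in the unique equilibrium of a game with payoffs in $\{0,1\}$.
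\end{abstract}

\section{Introduction}

In~\cite{OR25}, Orzech and Rinard constructed $n$-player $2$-action games with payoffs in $\{0,1,2\}$ whose unique Nash equilibrium (NE) has irradical probabilities, that is, probabilities with no expression in radicals. Those games are explicit, and the degrees are at most $26$. In~\cite{OR26} they raised the degree to the derangement number $\drn$, with Galois group $S_\drn$ and dense minimal polynomials. This matches the number of complex solutions of the indifference equations of a generic game~\cite{MM97}. Their proof goes through Hilbert's irreducibility theorem, and it neither identifies a game nor bounds the payoffs.

We show that degree $\drn$ is attained by a game that can be written down and has short payoffs. For positive integers $M,T$ put
\[
\gamma=(n^3,n^6,\ldots,n^{3(n-1)},M),\qquad
y_j=\pi_0(j)+\frac{2x_j-1}{4n(2-x_j)},
\]
where $\pi_0(1)=n$ and $\pi_0(j)=j-1$ for $j\ge2$. In the game $g(n,M,T)$ the players choose actions $x_1,\ldots,x_n\in\{0,1\}$. Player $i$ receives $0$ for action $0$, and for action $1$ receives the integer
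\begin{equation}\label{eq:game}
f_i(x)=\Big((-1)^i\,T\prod_{j\ne i}(y_j-i)+(i-1)!\,(n-i)!\,\gamma_i\Big)\prod_{j\ne i}4n(2-x_j).
\end{equation}

\begin{proposition}\label{prop:main}
There is an absolute constant $C$ with the following property. Let $n\ge4$, $M\ge n^{Cn}$ and $T\ge T_0:=M^{1100n^2}$ be integers. Then $g(n,M,T)$ has a unique NE $x^*$, it is fully mixed, and for all $i\in[n]$:
\begin{enumerate}
\item $[\Q(x_i^*):\Q]=\drn$,
\item the minimal polynomial of $x_i^*$ has Galois group $A_\drn$ or $S_\drn$,
\item all conjugates of $x_i^*$ are positive reals, and every nonzero $P\in\Q[t]$ with $P(x_i^*)=0$, of any degree, has at least $\drn+1$ nonzero coefficients.
\end{enumerate}
For every such $n$ and $M$ there is an integer $T\in[T_0,2T_0]$ for which the group is $S_\drn$ for all $i$.
\end{proposition}

For example, items 1--3 hold for $g(n,2^{n^2},2^{n^5})$ for all large $n$. The smallest allowed $M$ gives the theorem of~\cite{OR26} with payoffs of $O(n^3\log n)$ bits. Payoffs this short can be simulated by a few more players:

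\begin{proposition}\label{prop:winlose}
For every $n\ge4$ there is a $2$-action game with $n+O(\log n)$ players, payoffs in $\{0,1\}$ and a unique NE, which is fully mixed. The probabilities of the first $n$ players satisfy items 1 and 3 above and have Galois group $S_\drn$. The other probabilities are irradical, of degree $\drn$ or $2\cdot\drn$.
\end{proposition}

These results bear on the computational discussion in~\cite{OR26}, which concerns the cost of storing a polynomial that vanishes at an equilibrium probability. Without a bound on the payoffs, that cost could be smaller than the cost of storing the game. Here the game is described by $O(n^3\log n)$ bits and its whole payoff table takes $2^nn^{O(1)}$ bits, while the polynomial has $2^{\Omega(n\log n)}$ terms. A footnote in~\cite{OR26} raises the possibility of using a sparse multiple of the minimal polynomial. Item 3 rules this out for our games.

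Effective forms of Hilbert's theorem such as~\cite[Theorem 1.10]{CDHNV} bound the number of bad specializations. That bound is exponential in the degree, which here is $\drn$, and a count does not say which specializations are good. Theorems that apply to \emph{every} large specialization go back to Runge~\cite{Runge} and were developed by Sprind\v{z}uk~\cite{Spr}, Bombieri~\cite{Bom} and D\`ebes~\cite{Deb86,Deb96}. In the explicit versions that we know, the bit length of the threshold grows like a power of the degree. Proposition~\ref{prop:runge} uses the auxiliary function method of this line of work, arranged so that the threshold depends only on local data and the degree cancels. The game~\eqref{eq:game} is designed to keep those data small. It perturbs a product of affine factors of the kind used in~\cite{MM97} and~\cite[Appendix A]{OR26}, and its best responses follow the cyclic anchor game of~\cite{OR26}.

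We do not compute $C$, and we do not name a value of $T$ that excludes $A_\drn$. We also leave open whether bounded payoffs can give degree $\drn$ with exactly $n$ players.

\section{Use of AI}

The results, proofs and text of this note were produced by an AI model (Claude). No step relies on machine computation. The proofs have not been independently checked.

\section{Definitions}

A mixed profile is a point $x\in[0,1]^n$, where $x_i$ is the probability of action $1$. The expression~\eqref{eq:game} is a multi-affine integer polynomial in the variables $x_j$, $j\ne i$, so it is also the expected advantage of action $1$ at a mixed profile. A profile is a NE exactly when $x_i=1$ for all $i$ with $f_i(x)>0$ and $x_i=0$ for all $i$ with $f_i(x)<0$.

Fix $n\ge4$. Let $\Omega$ be the set of derangements of $[n]$ and $D=|\Omega|=\drn$. We identify $\pi\in\Omega$ with the point $(\pi(1),\ldots,\pi(n))$. The norm $\|\cdot\|$ is the maximum norm. We take $C\ge3$, so that $\|\gamma\|=M$.

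\paragraph{The equation system:}
Put
\[
\Phi_i(y)=\prod_{j\ne i}(y_j-i),\qquad p_i=\prod_{j\ne i}(j-i)=(-1)^{i-1}(i-1)!\,(n-i)!.
\]
For $c=(c_1,\ldots,c_n)$, let $\sys(c)$ be the system
\[
\Phi_i(y)=p_ic_i\qquad(i\in[n]).
\]
A solution is \emph{nondegenerate} if the Jacobian matrix $\Phi'(y)$ is invertible. On $[0,1]^n$ the advantage $f_i$ is a positive multiple of $(-1)^i(\Phi_i(y)-p_i\gamma_i/T)$. So the indifference equations of $g(n,M,T)$ are $\sys(\gamma/T)$.

\subsection{Proof of Proposition~\ref{prop:main}}

There are four steps. We locate the solutions of $\sys(c)$ for small $c$, compute the Galois group of $\sys(s\gamma)$ for a variable $s$, prove a specialization criterion, and apply it at $s=1/T$.

The first step starts from the fact that the solutions have very small denominators.

\begin{proposition}[Denominators of solutions]\label{prop:denom}
Let $A$ be a subring of a field of characteristic $0$, and let $a\in A^n$ and $0\ne q\in A$. If $y$ solves $\sys(a/q)$ in that field, then $q(q-a_j)y_j$ is integral over $A$ for every $j$.
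\end{proposition}
\begin{proof}
With $c=a/q$ we have
\begin{equation}\label{eq:interp}
\prod_j(y_j-t)=\prod_j(j-t)+\sum_ic_i(y_i-i)\prod_{j\ne i}(j-t),
\end{equation}
because both sides have leading term $(-t)^n$ and take the value $p_ic_i(y_i-i)$ at $t=i$. Comparing the coefficients of $t^{n-1}$ gives
\begin{equation}\label{eq:linear}
\sum_i(q-a_i)(y_i-i)=0.
\end{equation}
The integral closure of $A$ is the intersection of the valuation rings that contain $A$. Let $|\cdot|$ be the valuation of such a ring, written multiplicatively, and let $k$ maximize $|y_k|$. Gauss's lemma applied to~\eqref{eq:interp} gives
\[
\prod_j\max(1,|y_j|)\le|q|^{-1}\max(1,|y_k|).
\]
So $|qy_j|\le1$ for all $j\ne k$. Now~\eqref{eq:linear} gives $|q(q-a_k)y_k|\le1$.
\end{proof}

\begin{proposition}[Solutions near derangements]\label{prop:local}
If $\|c\|<1/(8n^2)$, then $\sys(c)$ has exactly $D$ complex solutions $y^\pi(c)$, $\pi\in\Omega$. They are nondegenerate, holomorphic in $c$ and real for real $c$, and $\|y^\pi(c)-\pi\|\le2n\|c\|$.
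\end{proposition}
\begin{proof}
Write $y=\pi+v$ with $\|v\|\le1/(4n)$. For $i=\pi(j)$,
\begin{equation}\label{eq:factor}
\Phi_i(y)-p_ic_i=(v_j-\Theta_j(v))\prod_{l\ne i,j}(y_l-i),\qquad
\Theta_j(v)=c_i(\pi(i)-i)\prod_{l\ne i,j}\Big(1+\frac{v_l}{\pi(l)-i}\Big)^{-1}.
\end{equation}
The first product does not vanish on this polydisc and equals $p_i/(\pi(i)-i)$ at $v=0$. Since $(1-\frac1{4n})^{-n}\le2$, the function $\Theta_j$ and its first partial derivatives are bounded by $2n\|c\|$. So $\Theta$ maps the polydisc to itself and contracts distances by a factor of $4$. Its unique fixed point gives a solution $y^\pi(c)$ with the stated properties.

To see that there are no other solutions, consider the map $y\mapsto c=(\Phi_i(y)/p_i)_i$. By Proposition~\ref{prop:denom} with $A=\C[c]$ and $q=1$, it is finite over the set where all $c_j\ne1$. A solution of $\sys(0)$ contains each value $i\in[n]$ in a position other than $i$, so the fiber over $0$ is $\Omega$. These $D$ points are nondegenerate, so the map has degree $D$. A fiber of a finite map of degree $D$ onto a smooth variety has at most $D$ points.
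\end{proof}

\begin{proposition}[Unique NE]\label{prop:unique}
If $T>16n^2M$, then $g(n,M,T)$ has a unique NE. It is fully mixed and corresponds to the solution $y^{\pi_0}(\gamma/T)$.
\end{proposition}
\begin{proof}
Use~\eqref{eq:factor} with $\pi=\pi_0$, $c=\gamma/T$ and indices modulo $n$. As $x_j$ goes from $0$ to $1$, $v_j$ increases from $-1/(8n)$ to $1/(4n)$, while $|\Theta_j|<1/(8n)$ throughout. The sign of $f_i$ is that of $v_{i+1}-\Theta_{i+1}(v)$ if $i\ge2$, and the opposite sign if $i=1$.

Suppose that $x_{i+1}\in\{0,1\}$ in a NE. Then $x_i=x_{i+1}$ if $i\ge2$, and $x_i=1-x_{i+1}$ if $i=1$. Going once around the cycle gives a contradiction. So every NE is fully mixed and satisfies $v=\Theta(v)$. The unique fixed point is real and has $\|v\|<1/(8n)$, so it comes from exactly one point of $(0,1)^n$.
\end{proof}

In the second step we study the $D$ algebraic functions $\eta^\pi(s)=y^\pi(s\gamma)$. Let $G$ be their monodromy group, a group of permutations of $\Omega$. It equals their Galois group over $\C(s)$. The line $c=s\gamma$ is very close to the $c_n$-axis. Over that axis the solutions move along $D$ straight lines, and the crossings of these lines will produce transpositions.

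Set $\eps=1/M$ and $\delta=\sqrt\eps$, and use the coordinate $u=Ms$. Then $c_n=u$ and $c_i=\eps\gamma_iu$ for $i<n$. Given $\pi\in\Omega$, rename the unknowns by $y_j=r_{\pi(j)}$. Equation $i$ becomes
\begin{equation}\label{eq:roots}
\prod_{k\ne\pi(i)}(r_k-i)=p_ic_i.
\end{equation}
If $\eps$ is replaced by $0$, the system has the solution
\[
r_k=k\quad(k<n),\qquad r_n=n+u(\pi(n)-n),
\]
which we denote by $z^\pi(u)$ in the coordinates $y$. The Jacobian matrix of~\eqref{eq:roots} at this solution is triangular. Its $l$-th diagonal entry is a nonzero integer, multiplied by $r_n-l$ when $l<n$ and $\pi(l)\ne n$.

\paragraph{Conventions for this step:}
$O(X)$ denotes a quantity of modulus at most $n^{C'n}X$ for an absolute constant $C'$. A number in $(0,1]$ is \emph{moderate} if its reciprocal is $O(1)$. Finitely many such constants occur, and $C$ is chosen after all of them. So $\delta$ is as small as we need compared with every moderate number below.

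We use the implicit function theorem in the following form. Let $H(v,t)$ be a polynomial map in at most $n+2$ variables that is $O(1)$ on the unit polydisc. Suppose that $H(0,0)=0$ and that $B=\partial_vH(0,0)$ is invertible with $B^{-1}=O(1)$. Then there are moderate $\rho_1,\rho_2$ such that for $\|t\|\le\rho_2$ there is exactly one zero with $\|v\|\le\rho_1$. This zero is holomorphic in $t$ and is $O(\|t\|)$. Indeed, Cauchy's estimates show that $v\mapsto v-B^{-1}H(v,t)$ is a contraction of such a polydisc.

Call $u$ \emph{regular for $\pi$} if $|u|\le2n$ and the numbers $|n+u(\pi(n)-n)-l|$, for $l<n$ with $\pi(l)\ne n$, have a moderate lower bound. At a regular $u$ the system has a solution $z^\pi(u)+O(\eps)$, holomorphic in $u$ and unique within a moderate distance. We call it \emph{sheet $\pi$}.

Suppose that $|u_1|\le2n$ and $\operatorname{Im}u_1$ is moderate. A point $u$ of the segment from $0$ to $u_1$ has $|u|\le1/(2n)$ or $\operatorname{Im}u\ge\operatorname{Im}u_1/(4n^2)$, so it is regular for every $\pi$. Hence $\eta^\pi$ continues along this segment to sheet $\pi$. Loops based at $u_1$ therefore act on the sheets by elements of $G$.

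\begin{proposition}[Transpositions from crossings]\label{prop:transp}
Let $\sigma\in\Omega$ and $l_0<n$, and suppose that $\sigma'=(l_0\ n)\circ\sigma$ is also a derangement. Then $G$ contains the transposition of $\sigma$ and $\sigma'$.
\end{proposition}
\begin{proof}
The assumption says that $\sigma(n)\ne l_0$ and $\sigma(l_0)\ne n$. Put $u_0=(n-l_0)/(n-\sigma(n))$, so $1/n<u_0<n$ and $u_0\ne1$. We work in the disc $u=u_0(1+\omega)$, $|\omega|<2\tau$, with base point $\omega=\tau\sqrt{-1}$, where $\tau$ is a small moderate number.

Call $\pi\in\Omega$ \emph{critical} if $l:=n+u_0(\pi(n)-n)$ lies in $[n-1]$ and $\pi(l)\ne n$. In that case $l\ne\pi(n)$, because $u_0\ne1$. So $\pi'=(l\ n)\circ\pi$ is a critical derangement with the same $l$, and $z^{\pi'}(u_0)=z^\pi(u_0)$. Thus the critical derangements form pairs, one of which is $\{\sigma,\sigma'\}$. Since $u_0$ has denominator less than $n$, the whole disc is regular for every noncritical $\pi$. Loops in the disc fix those sheets.

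\emph{Local equations.} Fix a critical $\pi$ and write
\[
a=\pi(l),\qquad b=\pi(n),\qquad I=[n-1]\setminus\{l\},\qquad z=z^\pi(u_0).
\]
Then $a,b\in I$. Introduce coordinates centered at $z$ by
\[
r_l=l+(n-l)\alpha,\qquad r_n=l+(n-l)\beta,\qquad r_k=k+v_k\quad(k\in I).
\]
At $z$, the equations other than equation $l$ have a triangular Jacobian matrix in $(v,\beta)$ with nonzero integers on the diagonal. They therefore determine $v$ and $\beta$ as holomorphic functions of $(\alpha,\omega,\eps)$ on a polydisc of moderate radius $\rho$.

In equation $k\in I$, the factor that multiplies $v_k$ takes at $z$ the nonzero integer value $p_k(l-k)/((n-k)(z_k-k))$. After shrinking $\rho$ we get
\[
v_k=\eps u_0\gamma_k\frac{(n-k)(z_k-k)}{l-k}+O\big(\eps(|\alpha|+|\omega|+\eps)\big).
\]
Equations $l$ and $n$ can now be written as
\begin{equation}\label{eq:node}
\alpha\beta=\eps U,\qquad(1-\alpha)(1-\beta)=(1+\omega)V,
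\end{equation}
where
\begin{align*}
U&=A(1+\omega)\prod_{k\in I\setminus\{a\}}\Big(1+\frac{v_k}{k-l}\Big)^{-1}=A(1+\omega)+O(\eps),\\
V&=\prod_{k\in I\setminus\{b\}}\Big(1-\frac{v_k}{n-k}\Big)^{-1}=1+\eps L+O\big(\eps(|\alpha|+|\omega|+\eps)\big),
\end{align*}
with the constants
\[
A=u_0\gamma_l\,\frac{a-l}{n-l},\qquad L=u_0\sum_{k\in I\setminus\{b\}}\gamma_k\,\frac{z_k-k}{l-k}.
\]
Here $|A|\ge1$, so $U$ does not vanish.

The one equation not yet solved is $F:=\alpha\beta-\eps U=0$. The second equation in~\eqref{eq:node} gives $F=-\alpha^2/(1-\alpha)+O(|\omega|+\eps)$. For small $\tau$, Rouch\'e's theorem shows that $F$ has exactly two zeros $\alpha_1,\alpha_2$ in $|\alpha|<\rho/2$, counted with multiplicity, for each $\omega$ in the disc. At the base point they are the sheets $\pi$ and $\pi'$, because these sheets are distinct and within $2n^2\tau$ of $z$. The discriminant $\Delta(\omega)=(\alpha_1-\alpha_2)^2$ is holomorphic in the disc.

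\emph{$\Delta$ has a zero of odd order.} Otherwise there is a solution $(\alpha(\omega),\beta(\omega))$ that is holomorphic in the disc. By~\eqref{eq:node}, $\alpha\beta=O(\eps)$ and $\alpha+\beta=-\omega+O(\eps)$. On the circle $|\omega|=\tau$, one of $\alpha,\beta$ is therefore $O(\delta)$ and the other is $-\omega+O(\delta)$. By continuity the roles do not change along the circle. The second function has a zero inside the circle by Rouch\'e's theorem, contradicting $\alpha\beta=\eps U\ne0$.

\emph{Location of the zeros of $\Delta$.} At a zero of $\Delta$ there is a solution with $\partial_\alpha F=0$. Cauchy's estimates give $\partial_\alpha U,\partial_\alpha V=O(\eps)$. Differentiating the second equation in~\eqref{eq:node} gives $\partial_\alpha\beta=-(1-\beta)/(1-\alpha)+O(\eps)$, so
\[
0=\partial_\alpha F=\frac{\beta-\alpha}{1-\alpha}+O(\eps).
\]
Hence $\beta-\alpha=O(\delta^2)$, and then~\eqref{eq:node} gives $\alpha,\beta,\omega=O(\delta)$. It also gives
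\[
(\alpha+\beta)^2=4\delta^2A(1+\omega)+O(\delta^4),\qquad
\omega=-(\alpha+\beta)+\delta^2(A-L)+O(\delta^3).
\]
For one of the two square roots of $A$ we thus have $-(\alpha+\beta)=\delta\sqrt A\,(2+\omega)+O(\delta^3)$, and so
\begin{equation}\label{eq:branch}
\omega=2\sqrt A\,\delta+(3A-L)\delta^2+O(\delta^3).
\end{equation}

\emph{Different pairs have no common zero.} Recall that $\gamma_k=n^{3k}$ for $k<n$. If two critical pairs have different $(l,a)$, then their values of $A/u_0$ differ by at least $1$, since $1/n<|a-l|/(n-l)<n$. As $A=O(1)$, the first term of~\eqref{eq:branch} separates their zeros.

Suppose instead that they have the same $(l,a)$, and hence the same $b$ and $A$. The point $z$ determines the pair, and its coordinates are $1,\ldots,n-1$ with $l$ repeated. So the two points differ in at least two positions of $I$, and thus in a position of $I\setminus\{b\}$. If $k$ is the last such position, the values of $L/u_0$ differ by at least
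\[
n^{3k}/n-n\sum_{j<k}n^{3j}\ge1.
\]
Now the first term of~\eqref{eq:branch} separates zeros with opposite choices of $\sqrt A$, and the second term separates zeros with the same choice.

Finally, take a zero of odd order of the discriminant of $\{\sigma,\sigma'\}$. A small loop around it, joined to the base point within the disc, exchanges these two sheets and fixes all others.
\end{proof}

These transpositions preserve the sets $\Omega_b=\{\pi\in\Omega\mid\pi(n)=b\}$, $b<n$. We connect the different $\Omega_b$ by looking near $u=1$.

\begin{proposition}[Galois group along the line]\label{prop:mono}
$G$ is the full symmetric group on $\Omega$.
\end{proposition}
\begin{proof}
Call two derangements equivalent if they are equal or their transposition is in $G$. This is an equivalence relation, and $G$ permutes its classes. We must show that there is one class.

First we show that each $\Omega_b$ lies in one class. If $l$ and $n$ are in different cycles of $\pi$, then passing to $(l\ n)\circ\pi$ merges these cycles. By Proposition~\ref{prop:transp}, every $\pi\in\Omega_b$ is therefore equivalent to an $n$-cycle $(n\ b\ t_1\ \ldots\ t_{n-2})$. For $k\le n-3$, composing with $(t_k\ n)$ splits off the cycle $(t_k\ \ldots\ t_{n-2})$ and creates no fixed point. Merging it back at another element rotates the suffix $t_k,\ldots,t_{n-2}$. Rotations of suffixes generate all orderings of $t_1,\ldots,t_{n-2}$, which proves the claim.

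Suppose there is a class $X$ with $\Omega_b\subseteq X$ and $\Omega_{b'}\cap X=\emptyset$. Consider the disc $|u-1|\le1/(2n)$ with base point $1+\sqrt{-1}/(2n)$. Its boundary is regular for every $\pi$. The whole disc is regular for $\pi$ if $n$ lies in a $2$-cycle of $\pi$. Every class contains such a $\pi$, because $n\ge4$. So loops in the disc preserve $X$, and
\[
h(u)=\prod_{\pi\in X}\frac{\eta^\pi_n-b}{\eta^\pi_n-b'}
\]
is single valued on the disc minus a finite set.

By Proposition~\ref{prop:denom}, the coordinates $y_1,\ldots,y_{n-1}$ of the solutions are bounded on the disc. Since $c_b$ and $c_{b'}$ do not vanish there, equations $b$ and $b'$ keep $y_n-b$ and $y_n-b'$ away from $0$. So $h$ and $1/h$ are bounded, and $h$ extends holomorphically without zeros. Its winding number along the boundary is therefore $0$.

We now compute this winding number sheet by sheet. A factor $y_n-k$ with $k\ne\pi(n)$ stays near a nonzero integer and contributes $0$. For $\pi\in\Omega_b$, equation $b$ gives
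\[
y_n-b=r_b-b=p_b\,\eps\gamma_bu\prod_{k\ne b,\pi(b)}(r_k-b)^{-1}.
\]
The only factor on the right that winds is $r_n-b=(u-1)(b-n)+O(\eps)$. So the sheet contributes $-1$ if $\pi(b)\ne n$ and $0$ otherwise. Since $\Omega_b$ contains an $n$-cycle, the total is negative, a contradiction.
\end{proof}

This fixes $C$, and $O(\cdot)$ has its usual meaning from now on. The third step is the specialization criterion. Its threshold does not involve the degree $m$.

\begin{proposition}[A Runge-type criterion]\label{prop:runge}
Let $K=\Q(s)(z_1,\ldots,z_\nu)$ have degree $m$ over $\Q(s)$. Suppose that $K$ has $m$ embeddings over $\Q(s)$ into $\Q((s))$, which send $z$ to $\zeta^1,\ldots,\zeta^m\in\Q[[s]]^\nu$. Let $R\ge2$, $\kappa\ge1$ and $T>R^{32\kappa+56}$ be integers such that for every $a\in[m]$:
\begin{enumerate}
\item[(a)] $\zeta^a(Rs)$ has integer coefficients, and $\zeta^a$ has radius of convergence greater than $1/R$;
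\item[(b)] there is an algebraic integer $J_a\ne0$, with all conjugates of modulus at most $T^\kappa$, such that the power series $\zeta^a(1/T+J_ah)-\zeta^a(1/T)$ in $h$ has algebraic integer coefficients.
\end{enumerate}
Then the points $\zeta^1(1/T),\ldots,\zeta^m(1/T)$ are algebraic and conjugate over $\Q$.
\end{proposition}
\begin{proof}
Expanding at $s=1/T+h$ gives $m$ distinct embeddings $\iota_a:K\to\C((h))$. These are all the embeddings that send $s$ to $1/T+h$. So the automorphisms of $\C$, acting on coefficients, permute them. In particular all the coefficients are algebraic. Suppose the action is not transitive, and let $X\subseteq[m]$ be an orbit of size $e\le m/2$.

Fix monomials $w_1,\ldots,w_m$ in $z$ that form a basis of $K$ over $\Q(s)$. Put
\[
q=4\kappa+6,\qquad k=e(q+1)N,\qquad b=mqN,
\]
and let the integer $N$ tend to infinity. Implied constants may depend on everything except $N$. We look for a nonzero element
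\[
W=\sum_{i<k}\sum_{j\le m}\lambda_{ij}s^iw_j,\qquad\lambda_{ij}\in\Z,
\]
such that $W_a(s):=W(s,\zeta^a(s))$ vanishes to order at least $b$ at $0$ for every $a\in X$.

These are $eb$ linear equations in $mk$ unknowns, and $eb/(mk-eb)=q$. By (a), after multiplication by $R^b$ their coefficients are integers of size $O(R^{2b})$. Siegel's lemma~\cite[Lemma 2.9.1]{BG} states that $P$ homogeneous equations in $Q>P$ unknowns, with integer coefficients bounded by $B\ge1$, have a nonzero integer solution bounded by $(QB)^{P/(Q-P)}$. So $W$ exists, and on $|s|\le1/R$ we have
\[
|W_a(s)|\le H,\qquad H=R^{2qb}\exp(o(b)).
\]

The series $\iota_a(W)$, $a\in X$, are conjugate. So they have a common order of vanishing $\mu$, and their coefficients $\theta_a$ of $h^\mu$ are the conjugates of one nonzero algebraic number. The norm $\prod_{a\le m}W_a$ is a fixed form of degree $m$, with coefficients in $\Q(s)$, in the polynomials $\sum_i\lambda_{ij}s^i$. After clearing a fixed denominator it is a nonzero polynomial of degree at most $mk+O(1)$. Counting its zeros at $0$ and at $1/T$ gives $e(b+\mu)\le mk+O(1)$. Together with $e\le m/2$, this yields
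\begin{equation}\label{eq:orders}
\mu\le\frac bq+O(1),\qquad k\le\frac{q+1}{2q}\,b.
\end{equation}

For $a\in X$, Schwarz's lemma gives $|W_a(s)|\le H(2R/T)^b$ on $|s|\le2/T$. Cauchy's estimate on the circle $|s-1/T|=1/T$ then gives
\[
|\theta_a|\le H(2R/T)^bT^\mu\qquad\text{for all }a\in X.
\]
On the other hand, by (b) there is a positive integer $d$, independent of $N$, that clears the denominators of all the series $w_j(\zeta^a(1/T+J_ah))$. So $dT^kJ_a^\mu\theta_a$ is a nonzero algebraic integer, and one of its conjugates has modulus at least $1$. Therefore
\[
T^{\,b-k-(\kappa+1)\mu}\le dH(2R)^b\le R^{(2q+2)b}\exp(o(b)).
\]
By~\eqref{eq:orders} and the choice of $q$, the exponent on the left is at least $b/4-O(1)$. Letting $N\to\infty$ gives $T\le R^{8q+8}=R^{32\kappa+56}$, a contradiction.
\end{proof}

In the fourth step we check (a) and (b) for our system. Both follow from the classical argument of Eisenstein.

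\begin{lemma}\label{lem:eis}
Let $A\subseteq\C$ be a ring and $F\in A[h,v_1,\ldots,v_n]^n$. Suppose that $F(0,0)=0$, that $B=\partial_vF(0,0)$ is invertible, and that $JB^{-1}$ has entries in $A$ for some $0\ne J\in A$. Then the power series solution of $F(h,v(h))=0$, $v(0)=0$, satisfies $v(J^2h)\in A[[h]]^n$.
\end{lemma}
\begin{proof}
We have $F(J^2h,Jw)=JBw+J^2E(h,w)$, where $E$ has coefficients in $A$ and each of its monomials is divisible by $h$ or has degree at least $2$ in $w$. The equation $w=-JB^{-1}E(h,w)$ determines the coefficients of $w(h)=v(J^2h)/J$ recursively, and they lie in $A$.
\end{proof}

Let $\Gamma_T$ be the Galois group over $\Q$ of the $D$ solutions of $\sys(\gamma/T)$, acting on $\Omega$.

\begin{proposition}[Every large $T$]\label{prop:alt}
For every integer $T\ge T_0$, the group $\Gamma_T$ is $A_D$ or $S_D$.
\end{proposition}
\begin{proof}
Let $K$ be generated over $\Q(s)$ by the coordinates of four distinct $\eta^\pi$. By Proposition~\ref{prop:mono}, the conjugates $\zeta^a$ of this tuple are all the ordered $4$-tuples of distinct $\eta^\pi$.

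For (a), take $R=(n!)^2M\le M^2$. Proposition~\ref{prop:local} gives convergence for $|s|<1/(8n^2M)$, and $(n!)^2>8n^2$. The matrix $\Phi'(\pi)$ has one nonzero entry in each row and column, and these entries $p_i/(\pi(i)-i)$ divide $n!$. Lemma~\ref{lem:eis} with $A=\Z$ and $J=n!$ shows that $\eta^\pi(Rs)\in\Z[[s]]^n$.

For (b), let $y=\eta^\pi(1/T)$ and $\Lambda=\prod_jT(T-\gamma_j)$, so that $0<\Lambda\le T^{2n}$. By Proposition~\ref{prop:denom}, the polynomials
\[
F_i(h,v)=\Lambda\big(\Phi_i(y+v)-\Phi_i(y)-p_i\gamma_ih\big)
\]
have algebraic integer coefficients. So Lemma~\ref{lem:eis} applies with $J_\pi=\Lambda^n\det\Phi'(y)\ne0$. Every conjugate of $y$ is a solution of $\sys(\gamma/T)$. At such a solution $|y_j-i|\le n$ for all $i,j$, so $|\det\Phi'|\le n^{n^2}\le T$. Hence the conjugates of $J_\pi$ have modulus at most $T^{2n^2+1}$. For a $4$-tuple, take the product of its four numbers $J_\pi^2$. This gives (b) with $\kappa=16n^2+8$.

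Now $R^{32\kappa+56}\le M^{1024n^2+624}<T_0$, so $\Gamma_T$ is $4$-transitive by Proposition~\ref{prop:runge}. By the classification of finite simple groups, a finite $4$-transitive group is alternating, symmetric, or a Mathieu group of degree $11$, $12$, $23$ or $24$~\cite[Theorem 4.11]{Cam}. Since $D=9$ or $D\ge44$, the last case does not occur.
\end{proof}

To exclude $A_D$ for some $T$ we use finite differences, an idea from D\"orge's proof of Hilbert's theorem~\cite{Dor}.

\begin{proposition}[An odd permutation]\label{prop:odd}
$\Gamma_T=S_D$ for some integer $T\in[T_0,2T_0]$.
\end{proposition}
\begin{proof}
The functions $\eta_1^\pi$ are not all equal, so by Proposition~\ref{prop:mono} they are pairwise distinct. Order $\Omega$ and put
\[
\varphi(T)=\prod_{\pi<\sigma}T(T-\gamma_1)\big(\eta_1^\pi(1/T)-\eta_1^\sigma(1/T)\big).
\]
This function is holomorphic for complex $|T|\ge R$. Each factor there has modulus at most $|T|^3$, so $|\varphi(T)|\le|T|^k$ with $k=2D^2$. The square $\varphi^2$ lies in $\Q(T)$ and is integral over $\Q[T]$ by Proposition~\ref{prop:denom}. So it is a polynomial of degree at most $2k$. The function $\varphi$ is not a polynomial, because an odd element of $G$ changes its sign.

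Suppose that $\Gamma_T=A_D$ for all integers $T\in[T_0,2T_0]$. For these $T$, the value $\varphi(T)$ is rational and an algebraic integer, so it is in $\Z$. Cauchy's estimate on circles of radius $T_0/2$ gives, on the whole interval,
\[
|\varphi^{(2k)}|\le(2k)!\,(3T_0)^k(2/T_0)^{2k}\le(48k^2/T_0)^k<1.
\]
The forward differences of order $2k$ are integers and are averages of $\varphi^{(2k)}$, so they vanish. Thus $\varphi$ agrees at $T_0+1>4k$ integers with a polynomial $P$ of degree less than $2k$. It follows that $\varphi^2=P^2$ and $\varphi=\pm P$, a contradiction.
\end{proof}

We can now finish the proof of Proposition~\ref{prop:main}. By Proposition~\ref{prop:unique}, the unique NE is given by
\begin{equation}\label{eq:mobius}
x_i^*=\frac{8nv+1}{4nv+2},\qquad v=y_i^{\pi_0}(\gamma/T)-\pi_0(i).
\end{equation}
The $i$-th coordinates of the $D$ solutions are not all equal, since they are close to the integers $\pi(i)$. As $\Gamma_T$ is $2$-transitive, they are pairwise distinct. So $x_i^*$ has degree $D$ and its minimal polynomial has Galois group $\Gamma_T$. Propositions~\ref{prop:alt} and~\ref{prop:odd} give item 2 and the final assertion.

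Every conjugate of $v$ is real and at distance less than $1/(8n)$ from an integer. So it lies outside $[-\frac1{2n},-\frac1{8n}]$, and the fraction in~\eqref{eq:mobius} is positive at it. A nonzero rational polynomial that vanishes at $x_i^*$ therefore has $D$ distinct positive roots. By Descartes' rule of signs it has at least $D+1$ nonzero coefficients. This proves item 3. \qed

\subsection{Proof of Proposition~\ref{prop:winlose}}

We add players whose strategies generate the powers of $2$, and let the original players read their payoffs one binary digit at a time. Simulating binary payoffs by payoffs in $\{0,1\}$ is an idea used for two players in~\cite{AKV}, and auxiliary players that square probabilities repeatedly appear in~\cite{VV}. The use of pairs below is von Neumann's trick for removing the bias of a coin.

Take a game from Proposition~\ref{prop:main} with group $S_D$ and payoffs of $O(n^3\log n)$ bits. Choose $\ell=O(\log n)$ such that $|f_i|<2^{2^\ell}$ at all pure profiles. Add a pair of players $(\alpha_k,\beta_k)$ for each $k=-2,-1,0,\ldots,\ell-1$. The \emph{odds} of a player with probability $x$ are $x/(1-x)$.

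\paragraph{One pair:}
A pair $(\alpha,\beta)$ is specified by four events $E,F,E',F'$ that depend on the actions of the other players. Player $\beta$ receives $1$ if the pair plays $(0,1)$ and $E$ holds, or plays $(1,0)$ and $F$ holds. Player $\alpha$ receives $1$ if the pair plays $(0,0)$ and $E'$ holds, or plays $(1,1)$ and $F'$ holds. Their other payoffs are $0$. Their advantages are
\[
f_\beta=\Pr(E)(1-x_\alpha)-\Pr(F)x_\alpha,\qquad f_\alpha=\Pr(F')x_\beta-\Pr(E')(1-x_\beta).
\]
Consider a NE. If $\Pr(E),\Pr(E')>0$ then $x_\beta>0$, because $x_\beta=0$ forces $x_\alpha=0$, which forces $x_\beta=1$. Similarly, if $\Pr(F),\Pr(F')>0$ then $x_\beta<1$. So if all four events have positive probability, both players are fully mixed, $\alpha$ has odds $\Pr(E)/\Pr(F)$ and $\beta$ has odds $\Pr(E')/\Pr(F')$.

\paragraph{The game:}
Say that a pair \emph{shows $1$} if it plays $(1,0)$ and \emph{shows $0$} if it plays $(0,1)$. Let $B$ be the event that $\beta_{-2}$ plays $1$, and $\bar B$ its complement.
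\begin{itemize}
\item For pair $-2$, $E=E'$ is the sure event, and $F=F'$ is the event that at least one of player $1$ and $\beta_{-1}$ plays $1$.
\item For pair $-1$, $E=E'=B$ and $F=F'=\bar B$.
\item For pair $k\ge0$, $E'=B$ and $F'=\bar B$. The event $E$ says that $B$ holds, pair $-1$ shows $0$ or $1$, and pairs $0,\ldots,k-1$ show $1$. The event $F$ says that $\bar B$ holds and pairs $-1,\ldots,k-1$ show $0$.
\end{itemize}
An original player $i$ receives $0$ unless each of the pairs $0,\ldots,\ell-1$ shows a digit. If pair $k$ shows $t_k$, put $t=\sum_kt_k2^k$, and evaluate $f_i$ at the actions of the other original players. If the binary digit of weight $2^t$ in $|f_i|$ is $1$, player $i$ receives $1$ for action $1$ when $f_i>0$, and $1$ for action $0$ when $f_i<0$. All remaining payoffs are $0$.

\paragraph{Its equilibrium:}
A NE exists by Nash's theorem. In any NE, the analysis of one pair gives $x_{\beta_{-2}}>0$ and then $x_{\beta_{-1}}>0$. So all four events of pair $-2$ have positive probability, and both its players have the same odds $w\in(0,\infty)$. Both players of pair $-1$ then have odds $w$ as well. The equation $w=1/\Pr(F)$ of pair $-2$ becomes
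\begin{equation}\label{eq:w}
w^2-(1-x_1)w-1=0.
\end{equation}
By induction on $k\ge0$, player $\beta_k$ has odds $w$ and player $\alpha_k$ has odds $w\cdot2\prod_{0\le j<k}2^{2^j}=w\,2^{2^k}$. So pair $k$ is $2^{2^k}$ times as likely to show $1$ as to show $0$.

Each number $t$ therefore appears with probability $Z\,2^t$ for some $Z>0$ that does not depend on $t$. The advantage of an original player $i$ is thus $Zf_i(x)$. Hence the original players play the unique NE $x^*$ of their game, and $w$ is the unique positive root of~\eqref{eq:w}. This determines the whole profile, which is fully mixed.

The probability of each added player generates $\Q(w)$. This field contains $x_1^*=1-w+1/w$ and has degree at most $2$ over $\Q(x_1^*)$. So these probabilities have degree $D$ or $2D$, and they are irradical because $S_D$ is not solvable. The game has $n+2\ell+4$ players. \qed

\end{document}
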